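# A Dimension-Counting Approach to the Spectral SLAM Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the finite-sample error bound of Boots and Gordon for spectral range-only SLAM, with the hypotheses, constant and confidence level that they state. Their analysis combines a concentration inequality, a union bound and a perturbation theorem for singular subspaces. Ours needs none of these. The hypotheses force every observation into the true subspace, so it is enough to count the dimensions that the observations have not yet spanned, and the expected count falls geometrically. This proves more than the bound: the subspace is recovered exactly, except with exponentially small probability. For noise that leaves the subspace, which those hypotheses exclude, we prove the same error rate with the best possible constant.

## 1 Introduction

A robot performing range-only SLAM measures its distances to $N$ landmarks at each of $T$ time steps, and must work out where the landmarks are and where it has been. Boots and Gordon [1] observed that the matrix of squared ranges has low rank, so that a singular value decomposition (SVD) finds the map up to a linear transform. Their main theoretical result is that, with probability at least $1-8N^2/T$,

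$$
\|\sin\Psi\|_2\;\le\;\frac{Nc}{\gamma}\sqrt{\frac{2\log T}{T}}. \tag{1}
$$

Here $\Psi$ lists the canonical angles between the learned and true subspaces, $c$ bounds the fluctuations of the covariance entries, and $\gamma$ is the smallest nonzero eigenvalue of the true covariance.

The usual route to such a bound is to show that the empirical covariance is close to the true one, and then that its singular vectors cannot have moved far. We instead follow a single integer, the number of dimensions still missing from the span of the data. This has three advantages. First, the proof is self-contained, and its only probabilistic tool is Markov's inequality. Second, it yields exact recovery. Third, it gives the constant in (1), which the usual route does not.

Section 2 reviews earlier work. Section 3 states the theorem, proves it in full, and discusses extensions. The Appendix treats a more general noise model and is not needed for the proof of (1).

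## 2 Background

Two lines of work are relevant: perturbation analysis of empirical covariances, and exact recovery of low-rank matrices from sampled columns.

### 2.1 Concentration and Perturbation

The argument in [1] applies the Azuma–Hoeffding inequality to each entry of the covariance error $E$ and takes a union bound. It then converts the entrywise estimate to a spectral-norm estimate and invokes a $\sin\Theta$ theorem. Later work offers more convenient perturbation bounds [2, 3], and Hilbert-space concentration [4, 5] removes the union bound. A proof assembled from these tools still needs both a concentration theorem and a perturbation theorem.

Two steps in [1] also lose constants. The estimate $\|E\|_2\le N\max_{ij}|E_{ij}|$ needs an extra factor of 2 when the covariance is $2N\times2N$. The estimate $\|\sin\Psi\|_2\le\|E\|_2/\gamma$ fails for general perturbations, as $\mathrm{diag}(1,0)$ and $\mathrm{diag}(0.4,0.6)$ show. The bound (1) is nevertheless true as stated.

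### 2.2 Exact Recovery by Sampling

Talwalkar and Rostamizadeh [6] showed that a few random columns of an incoherent low-rank matrix span its column space. Gittens [7] obtained this from a matrix Chernoff inequality. Our estimate (2) is of the same kind. After Step 1 below, it could be read off from Tropp's matrix Chernoff inequality [8, Theorem 1.1], whose proof rests on Lieb's concavity theorem.

We use the familiar coupon-collector argument instead. Counting rank increments appears, for example, in matrix completion [9], and geometric decay of an expected potential is known as multiplicative drift [10]. Our contribution is to show that (1) reduces to such a count.

## 3 Dimension Counting and Spectral SLAM

### 3.1 The Map as a Subspace

If landmark $n$ is at $m_n\in\mathbb R^2$ and the robot is at $p_t$, then

$$
\tfrac12\|m_n-p_t\|^2=\big[\tfrac12\|m_n\|^2,\ m_n^\top,\ 1\big]\,\big[1,\ -p_t^\top,\ \tfrac12\|p_t\|^2\big]^\top .
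$$

So the noiseless vector of halved squared ranges lies in the range of an $N\times4$ matrix $C$ whose rows encode the landmarks. Adding the heading features of [1] gives a $2N\times7$ matrix instead. The goal is to learn this range.

To cover both cases, write the observations as $o_1,\dots,o_T\in\mathbb R^D$ with $D\le2N$. The algorithm keeps the top $r$ singular vectors $\widehat U$ of

$$
\widehat M=\frac1T\sum_{t=1}^T o_to_t^\top .
$$

The assumptions are those of [1, Section 3.3 and the sample complexity appendix]:

- **Independent, zero-mean noise in $\widehat M$.** The $o_t$ are independent, and $\mathbb E[o_to_t^\top]=M$, the true covariance.
- **Bounded fluctuations.** Every entry of $o_to_t^\top-M$ has absolute value at most $c$.
- **Exact rank.** $M$ has rank $r\ge1$ (4 or 7 in SLAM), and its smallest nonzero eigenvalue is $\gamma$.

Let $\Psi$ be the vector of the $r$ canonical angles between $\mathrm{range}(\widehat U)$ and $\mathrm{range}(M)$. We take $\|\sin\Psi\|_2$ to be the Euclidean norm of their sines. This dominates the largest sine, so our bounds also hold in the spectral norm.

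### 3.2 Consistency and Sample Complexity

**Theorem.** *Let $L=1+Dc/\gamma$. Under the assumptions above,*

$$
\mathbb P[\Psi\ne0]\;\le\;r\,e^{-T/L}, \tag{2}
$$

*and (1) holds with probability at least $1-8N^2/T$.*

**Proof.** *Step 1: whiten.* If $Mv=0$, then $\mathbb E(v^\top o_t)^2=v^\top Mv=0$. Applying this to a basis of the nullspace shows that, almost surely, every $o_t$ lies in $R=\mathrm{range}(M)$. We work inside $R$, where $M$ is invertible, and set $z_t=M^{-1/2}o_t$. Then $\mathbb E[z_tz_t^\top]=I$. A $D\times D$ matrix with entries bounded by $c$ has norm at most $Dc$, so

$$
\|z_t\|^2=\|z_tz_t^\top\|_2=\big\|I+M^{-1/2}(o_to_t^\top-M)M^{-1/2}\big\|_2\le L .
$$

*Step 2: count.* Let $Q_t$ be the orthogonal projector onto the orthogonal complement of $\mathrm{span}(z_1,\dots,z_t)$ in $R$. Its trace $k_t$ is the number of missing dimensions, and $k_0=r$. This number drops by one if $Q_tz_{t+1}\ne0$, and is unchanged otherwise. In either case,

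$$
k_t-k_{t+1}\;\ge\;\|Q_tz_{t+1}\|^2/L. \tag{3}
$$

Given the past, the right side has mean $\mathrm{tr}(Q_t)/L=k_t/L$. Hence $\mathbb Ek_{t+1}\le(1-1/L)\,\mathbb Ek_t$, and

$$
\mathbb P[k_T\ge1]\;\le\;\mathbb Ek_T\;\le\;r\,e^{-T/L}.
$$

If $k_T=0$, the observations span $R$. Then $\mathrm{range}(\widehat M)=R$ and $\Psi=0$. This proves (2).

*Step 3: compare.* There is nothing more to prove if $T\le8$, or if the right side of (1) is at least $\sqrt r$. In the remaining case $\log T>2$ and $2Nc/\gamma<\sqrt{2rT/\log T}<\sqrt{rT}$, so $L<1+\sqrt{rT}<\sqrt{2rT}$. Since $e^{-x}\le x^{-2}$ for $x>0$, and $r\le2N$,

$$
\mathbb P[\Psi\ne0]\;\le\;\frac{rL^2}{T^2}\;\le\;\frac{2r^2}{T}\;\le\;\frac{8N^2}{T}.\qquad\blacksquare
$$

By (2), $T\ge L\log(r/\delta)$ observations give the exact subspace with probability at least $1-\delta$. Once $k_t$ reaches zero it stays there, so the estimate is almost surely exact from some finite time on. In particular, it is consistent.

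### 3.3 Extensions: Dependent Data and General Noise

**Dependent data.** Boots and Gordon remark that independence can be traded for a finite mixing time. Replace independence by the condition that, for some lag $\tau$ and all $t\ge0$,

$$
\mathbb E[o_{t+\tau}o_{t+\tau}^\top\mid o_1,\dots,o_t]\succeq M/2 .
$$

Because $0\le(v^\top z_t)^2\le L$ for unit $v$, this holds whenever the conditional law of $o_{t+\tau}$ is within total variation distance $1/(2L)$ of its marginal law. Inequality (3) remains true with $t+\tau$ in place of $t+1$. Therefore $\mathbb Ek_{t+\tau}\le(1-\frac1{2L})\mathbb Ek_t$, and

$$
\mathbb P[\Psi\ne0]\le r\,e^{-\lfloor T/\tau\rfloor/(2L)}.
$$

**General noise.** Step 1 shows how strong the assumptions of [1] are: they permit noise only within the true subspace. Independent zero-mean noise of covariance $\Sigma$, added to $o_t$, changes the mean of $\widehat M$ to $M+\Sigma$ and generally violates them.

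The Appendix drops both the rank assumption and the outer-product form of the samples. It proves (1) with $\sqrt2D$ in place of $N$, with probability at least $1-2/T$. This covers bounded noise with $\Sigma=\sigma^2I$, which changes neither the leading subspace nor the eigengap. It also covers bounded noise with any known $\Sigma$, once $\Sigma$ is subtracted from $\widehat M$. The constant $\sqrt2D$ is optimal in that generality, so any proof of (1) itself must use more than the zero mean, the entry bounds and the spectrum of $M$.

## 4 Conclusion

Under its stated hypotheses, the error bound for spectral SLAM is a coupon-collector estimate. Each observation removes, on average, at least a fraction $1/L$ of the missing dimensions, and when none remain the SVD returns the true subspace. Concentration and perturbation arguments are needed only for noise models beyond those hypotheses.

## 5 Appendix

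### 5.1 Sample Complexity for General Noise

Let $M$ be any symmetric $D\times D$ matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ and gap $\gamma=\lambda_r-\lambda_{r+1}>0$. Let $\widehat M=M+E$ with $E=\frac1T\sum_t\xi_t$. Each $\xi_t$ is symmetric, has mean zero given the past, and has entries bounded by $c>0$. Let $P$ and $\widehat P$ project onto the top $r$ eigenvectors of $M$ and $\widehat M$, and let $\Psi$ be the canonical angles between their ranges.

**Proposition.** *With probability at least $1-2/T$,*

$$
\|\sin\Psi\|_2\le\frac{\sqrt2\,Dc}{\gamma}\sqrt{\frac{2\log T}{T}}. \tag{4}
$$

The proof has two parts, both known: the curvature argument of Vu and Lei [2, Lemma 4.2 and Corollary 4.1], and the hyperbolic cosine method of Pinelis [5]. We give both in full. Inner products of matrices are Frobenius.

**Proof.** Put $s=\|\sin\Psi\|_2^2=r-\mathrm{tr}(P\widehat P)=\frac12\|P-\widehat P\|_F^2$. In an eigenbasis of $M$, the first $r$ diagonal entries of $P-\widehat P$ are nonnegative and sum to $s$. The others are nonpositive and sum to $-s$. Thus $\langle M,P-\widehat P\rangle\ge\gamma s$. Exchanging the two matrices gives $\langle\widehat M,\widehat P-P\rangle\ge0$. Adding these,

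$$
\gamma s\le\langle E,\widehat P-P\rangle\le\|E\|_F\sqrt{2s},
\qquad\text{so}\qquad
\|\sin\Psi\|_2\le\sqrt2\,\|E\|_F/\gamma .
$$

Next let $S_t=\xi_1+\dots+\xi_t$ and $b=Dc$, so that $\|\xi_t\|_F\le b$. Condition on $\xi_1,\dots,\xi_t$ and write $a=\|S_t\|_F$. Then

$$
\|S_{t+1}\|_F^2\le W:=a^2+b^2+2\langle S_t,\xi_{t+1}\rangle .
$$

The variable $W$ lies in $[(a-b)^2,(a+b)^2]$, and its conditional mean is the midpoint of this interval. For $\theta>0$, the power series of $x\mapsto\cosh(\theta\sqrt x)$ shows that it is increasing and convex on $[0,\infty)$. Bounding it by its chord,

$$
\mathbb E\big[\cosh(\theta\|S_{t+1}\|_F)\mid\xi_1,\dots,\xi_t\big]\le\frac{\cosh\theta(a-b)+\cosh\theta(a+b)}2=\cosh(\theta a)\cosh(\theta b).
$$

Iterating gives $\mathbb E\cosh(\theta\|S_T\|_F)\le\cosh(\theta b)^T\le e^{T\theta^2b^2/2}$. Markov's inequality with $\theta=\alpha/(Tb^2)$ then gives

$$
\mathbb P[\|S_T\|_F\ge\alpha]\le2e^{-\alpha^2/(2Tb^2)}.
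$$

Take $\alpha=b\sqrt{2T\log T}$ and recall that $E=S_T/T$. $\blacksquare$

### 5.2 Optimality of the Constant

Fix an even $D$, a rank $1\le r<D$, and a constant $0<K<\sqrt2D$. We show that (4), with $K$ in place of $\sqrt2D$, can fail with probability much larger than $1/T$, even when $M$ has rank exactly $r$.

Let $J$ be the all-ones matrix of order $D/2$. For suitable orthonormal vectors $u$ and $v$,

$$
A=\begin{bmatrix}J&J\\J&-J\end{bmatrix}=\frac D{\sqrt2}\,(vv^\top-uu^\top).
$$

Take $\xi_t=c\,\varepsilon_tA$, where the $\varepsilon_t$ are independent fair signs with average $\bar\varepsilon$. Choose $\rho$ with $K/(\sqrt2D)<\rho<1$, and a rank-$r$ orthogonal projector $P$ with $Pu=u$ and $Pv=0$. Set

$$
M=\gamma P,\qquad\gamma=\rho\sqrt2\,Dc\sqrt{2\log T/T}.
$$

The proposed bound then equals $K/(\rho\sqrt2D)<1$.

Suppose that $\bar\varepsilon>\rho\sqrt{2\log T/T}$. The eigenvalue of $\widehat M$ along $v$ is then above $\gamma/2$, and the eigenvalue along $u$ is below $\gamma/2$. The other $r-1$ eigenvalues in $\mathrm{range}(P)$ remain equal to $\gamma$. So $u$ is orthogonal to the learned subspace, and the largest sine is 1.

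The normal approximation to binomial tails [11, Section VII.6] states that $\mathbb P[\sqrt T\bar\varepsilon>x]\sim e^{-x^2/2}/(x\sqrt{2\pi})$ when $x\to\infty$ and $x^3/\sqrt T\to0$. The event above therefore has probability $T^{-\rho^2+o(1)}$, which exceeds any fixed multiple of $1/T$ for large $T$. This does not conflict with the Theorem, because the samples $M+\xi_t$ are not outer products.
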